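# Square-Root Welfare and Rationality Guarantees for Variants of the Simultaneous Multiple-Round Auction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bousquet, Cai and Vetta proved that the simultaneous multiple-round ascending auction (SMRA) has welfare ratio at most $1+\alpha$, and is $\alpha$-individually rational, when truthful bidders have $\alpha$-near-submodular valuations. We show that both bounds are exact, so a better guarantee for these bidders requires different rules.

We then change two rules. Prices move in proportion to excess demand, downwards as well as upwards, and standing high bids are replaced by a closing lottery over the submitted bids. For the same bidders, the ratio of optimal to expected welfare drops to $1+\sqrt\alpha$, up to an arbitrarily small discretization error. The auction remains $\alpha$-individually rational, and this factor also drops to $1+\sqrt\alpha$ in expectation. No mechanism with subexponential communication has ratio below $\sqrt{(\alpha-1)/3}$.

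Finally, we obtain ratio $O(\sqrt\alpha\log 2\alpha)$ with prices that never fall. This holds for truthful bidders who enter one at a time under an activity rule. It also holds for the SMRA followed by supplementary rounds and the lottery, if bidders make profit-maximizing secure bids in the first phase and truthful bids in the second.

**Keywords:** multiple-round auctions, SMRA, exposure problem, welfare ratio, bounded complementarity.

## 1 Introduction

The SMRA has been used to sell spectrum since 1994. It posts one price per item, collects bids in rounds, and holds each provisional winner to her bid until she is outbid. When items are complements, a bidder may therefore be left with an expensive fragment of the set she wanted. This is the *exposure problem*.

The cost of exposure depends on the valuations. With gross substitutes, truthful bidding gives optimal welfare in the limit of small increments [9, 12]. With submodular valuations it gives half of the optimum [6]. Bousquet, Cai and Vetta [3] considered valuations whose marginal values can grow by a factor of at most $\alpha$. Their main theorem states that, neglecting the increment, the SMRA obtains a $1/(1+\alpha)$ fraction of the optimal welfare and charges no bidder more than $\alpha$ times her value. Their examples have welfare ratio tending to $\alpha$.

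The other guarantees we know for this class are also at least linear in $\alpha$. Lehmann, Lehmann and Nisan [10], who introduced the class, proved the ratio $1+\alpha$ for the greedy algorithm. Lehmann [11] obtained the same ratio against the fractional optimum. Continuous greedy methods (see [8]) give $1/(1-e^{-1/\alpha})$, which exceeds $\alpha+\frac12$. Roughgarden, Talgam-Cohen and Vondrák [14] obtained ratios close to $\alpha$ for the Kelso–Crawford auction under further assumptions on the valuations.

For the combinatorial clock auction, a better choice of price increments greatly improves the welfare guarantee [2]. Can a change of rules likewise remove the linear loss from an auction with item bidding?

### 1.1 Our Results

It can, and the correct order of the loss is $\sqrt\alpha$.

There are $n$ bidders and a set $\Omega$ of $m$ items. Bidder $i$ has quasi-linear utility and a monotone valuation $v_i$ with $v_i(\emptyset)=0$. Write $v(X\mid Y)=v(X\cup Y)-v(Y)$, and write $p(X)=\sum_{j\in X}p_j$ for a vector $p$. For $\alpha\ge1$, a valuation is *$\alpha$-near-submodular* if
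$$v(j\mid B)\le \alpha\, v(j\mid A)\qquad\text{whenever } A\subseteq B\subseteq\Omega\setminus\{j\}.$$
Let $(S_1^*,\dots,S_n^*)$ be an optimal allocation, let $\mathrm{OPT}$ be its welfare, and let $\omega$ be the welfare of the auction. The *welfare ratio* is the worst case of $\mathrm{OPT}/\mathbb E[\omega]$. An auction is *$\lambda$-individually rational* if, in every outcome, each bidder pays at most $\lambda$ times her value.

We first close the gap left in [3]: the welfare ratio of the SMRA is exactly $1+\alpha$, however ties between bidders are broken (Section 2.2). Our main result therefore concerns a variant, the *floating-price auction*. It keeps simultaneous rounds, anonymous item prices and item bidding, but it lets prices fall and closes with a lottery. It has an increment $\epsilon>0$ and a tolerance $\gamma>0$, and it does not need to know $\alpha$.

**Theorem 1.** *Let $\rho=(1+\gamma)(1+\sqrt\alpha)$. For truthful bidders with $\alpha$-near-submodular valuations, the floating-price auction has the following properties.*

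*(i) Its welfare satisfies $\mathbb E[\omega]\ge \frac1\rho\left(\mathrm{OPT}-\frac12\epsilon mn^2\right)$.*

*(ii) It is $\alpha$-individually rational, and each bidder's expected payment is at most $\rho$ times her expected value.*

*(iii) Suppose winners may decline their awards, and do so exactly when the price exceeds $2\rho$ times the value. Then it is $2\rho$-individually rational and retains half of the guarantee in (i).*

As $\epsilon,\gamma\to0$, the ratio tends to $1+\sqrt\alpha$. This improves on $1+\alpha$ for every $\alpha>1$, and on the continuous greedy bound for every $\alpha\ge2$. For large $\alpha$ it is within a factor $\sqrt3+o(1)$ of the best ratio attainable with subexponential communication.

**Theorem 2.** *Fix $\alpha>4$ and $1\le\rho<\sqrt{(\alpha-1)/3}$. For some constant number of bidders, every randomized protocol with welfare ratio at most $\rho$ on $\alpha$-near-submodular valuations communicates $2^{\Omega(m)}$ bits.*

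A seller may object to falling prices. We give two ways to avoid them at a logarithmic cost. The *extended SMRA* runs the ordinary SMRA, then $n$ more simultaneous ascending rounds, and then the lottery.

**Theorem 3.** *For $\alpha$-near-submodular valuations, the extended SMRA is $\alpha$-individually rational and satisfies*
$$\mathbb E[\omega]\ge\frac{\mathrm{OPT}-\epsilon m}{4(1+\log_2\alpha)(1+\sqrt\alpha)}$$
*in each of the following settings.*

*(a) Bidding is truthful throughout, and prices are divided by $\alpha$ once, between the two phases.*

*(b) Bidders make profit-maximizing secure bids in the first phase and truthful bids in the second, and prices never fall.*

The *staggered auction* needs neither a price cut nor secure bidding. Instead, it admits bidders one at a time and requires each bid to be a subset of that bidder's previous bid. It uses the value of $\alpha$.

**Theorem 4.** *For truthful bidders with $\alpha$-near-submodular valuations, the staggered auction never lowers a price, is $\alpha$-individually rational, and satisfies*
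$$\mathbb E[\omega]\ge\frac{\mathrm{OPT}-3\epsilon m}{8(1+\ln 4\alpha)(1+\sqrt\alpha)}.$$

The gains in Theorems 3 and 4 are asymptotic. With our unoptimized constants, both ratios are below $1+\alpha$ for $\alpha\ge10^4$. As in [3], truthful bidding is an assumption about behaviour, and we make no equilibrium claim.

Our lottery is the random-permutation rounding used by Feige et al. [5] for a different hierarchy of valuations. The main new step is its square-root analysis for near-submodular valuations (Lemmas 2 and 3).

## 2 The SMRA and the Closing Lottery

We use the SMRA as defined in [3]. Prices start at zero and provisional sets start empty. In round $t=0,1,\dots$, bidder $i$ holds a provisional set $S_i^t$ at prices $p^t$. She bids for a set $T\subseteq\Omega\setminus S_i^t$ at the *asking prices* $p_j^t+\epsilon$. Each item that receives a bid rises in price by $\epsilon$ and passes to one of the bidders who asked for it. When all bids are empty, the provisional sets are sold. In particular, every item of positive price has a buyer.

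### 2.1 Truthful and Secure Bidding

A bid is *truthful* if it maximizes the bidder's utility at the asking prices among the bids the rules allow. In the SMRA, this means maximizing $v_i(T\mid S_i^t)-p^t(T)-\epsilon|T|$.

Call a set $D$ with prices $\pi$ *$\lambda$-safe* for a valuation $v$ if $\pi(K)\le\lambda v(K)$ for every $K\subseteq D$. An SMRA bid $T$ is *secure* [3] if $S_i^t\cup T$ is $1$-safe, with $S_i^t$ at its current prices and $T$ at the asking prices. A *profit-maximizing secure bid* is a secure bid of greatest utility.

An item keeps its price for as long as it keeps its holder. Hence a bidder who always bids securely always has a $1$-safe provisional set.

### 2.2 A Bad Example for the SMRA

**Proposition 1.** *Let $\alpha\ge1$ and $0<\epsilon\le\frac14$, and let $k$ be a positive integer. There is an instance with $\alpha$-near-submodular valuations on which every truthful run of the SMRA has*
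$$\frac{\mathrm{OPT}}{\omega}\ge\frac{2k(1+\alpha-4\epsilon)}{2k+2\alpha+1},$$
*and some bidder pays more than $\alpha-3\epsilon$ for a set of value $1$.*

*Proof.* There are $k$ pairs of items and one further item $z$. The device of a shared item $z$ is borrowed from the example for locally optimal bidding in [3]. Put $H=\alpha+2$ and $L=\lfloor\alpha/\epsilon\rfloor-2$, so that $\alpha-3\epsilon<L\epsilon\le\alpha-2\epsilon$.

For each of the $2k$ paired items $a$, with partner $b$, create three bidders. Two are *rivals*, who value only $a$, at $(L+\frac12)\epsilon$. The third is the *main bidder* for $a$. She ignores items outside $\{a,b,z\}$ and has the following values.

| $a$ | $b$ | $ab$ | $z$ | $az$ | $bz$ | $abz$ |
|---|---|---|---|---|---|---|
| $1$ | $1+\alpha-4\epsilon$ | $1+\alpha-3\epsilon$ | $H$ | $H+\alpha$ | $H+\alpha-\epsilon$ | $H+\alpha$ |

Her marginal values are:

- for $a$, given $\emptyset,b,z,bz$: $\ 1,\ \epsilon,\ \alpha,\ \epsilon$;
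- for $b$, given $\emptyset,a,z,az$: $\ 1+\alpha-4\epsilon,\ \alpha-3\epsilon,\ \alpha-\epsilon,\ 0$;
- for $z$, given $\emptyset,a,b,ab$: $\ H,\ H+\alpha-1,\ H-1+3\epsilon,\ H-1+3\epsilon$.

These lists show that the valuation is monotone and $\alpha$-near-submodular.

We claim that at the start of each round $t\le L$, every paired item has price $t\epsilon$ and no main bidder holds her item $b$. This is true for $t=0$. Suppose it holds in round $t\le L$. All asking prices are at most $(L+1)\epsilon<\alpha$. The marginal value of $z$ always exceeds $\alpha$, so each main bidder holds $z$ or bids for it. If she holds $a$, then $b$ adds nothing. If she does not, then adding $a$ alone to $z$ is strictly better than adding $b$, both, or neither. Thus she holds or bids for $a$, and she does not bid for $b$. If $t<L$, at least one rival also bids for each paired item. The claim follows.

In round $L$ the rivals stop bidding, so afterwards each main bidder holds her item $a$ at a price of at least $L\epsilon$. From then on, every paired item has asking price at least $(L+1)\epsilon$. This exceeds the rivals' values. It also exceeds the marginal value of $b$ to a main bidder holding $a$, with or without $z$. So no paired item changes hands again.

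One main bidder wins $z$, and the others each pay more than $\alpha-3\epsilon$ for value $1$. The welfare is $2k-1+H+\alpha=2k+2\alpha+1$. Giving each main bidder her item $b$ yields $2k(1+\alpha-4\epsilon)$. ∎

Letting $k\to\infty$ and $\epsilon\to0$ shows that both bounds in the main theorem of [3] are exact, on the same family of instances.

### 2.3 The Closing Lottery

All our auctions end in the same way. After the bidding, the auctioneer draws for each bidder $i$ a priced set $D_i$, called her *claim*, from her own bids. Given the bidding history, these draws are independent.

The bidders are then put in one uniformly random order. Each item goes to the first bidder who claims it, at the price in her claim. Unclaimed items are unsold. We write $K_i\subseteq D_i$ for the set awarded to bidder $i$.

From now on we fix the bidding history, so probabilities refer to these final draws. The claims have *load at most $c$* if $\sum_i\Pr[j\in D_i]\le c$ for every item $j$.

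## 3 Bicriteria Guarantees under Truthful Bidding

We now prove Theorem 1. Section 3.1 treats rationality and Section 3.2 treats welfare. Section 3.3 proves the lower bound.

**The floating-price auction.** Start with $p^0=0$. In round $t=0,1,\dots$, each bidder bids for a set $D_i^t\subseteq\Omega$ at prices $p^t$. No bid carries over to the next round. If $d_j^t$ bids contain item $j$, set
$$p_j^{t+1}=\max\{0,\ p_j^t+\epsilon(d_j^t-1)\}.$$
Stop after $N$ rounds, where $N\ge1$ is the first integer with $\max_jp_j^N\le\gamma\epsilon N$. The claim of each bidder is one of her $N$ bids, chosen uniformly, at the prices of its round. Close with the lottery.

Let $V=\max_i v_i(\Omega)$. No truthful bid contains an item priced above $V$, so prices never exceed $V+\epsilon n$. The auction therefore stops within $\lceil(V/\epsilon+n)/\gamma\rceil$ rounds.

### 3.1 A Rationality Guarantee

The following is the rationality argument of [3], in a form that covers all our auctions.

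**Lemma 1.** *Let $v$ be $\alpha$-near-submodular, and let $S$ and $T$ be disjoint sets with prices $\pi$. If $S$ is $\alpha$-safe and*
$$\pi_j\le v\big(j\mid (S\cup T)\setminus\{j\}\big)\qquad\text{for all }j\in T,\tag{1}$$
*then $S\cup T$ is $\alpha$-safe.*

*Proof.* Let $K\subseteq S\cup T$. The set $K\cap S$ has value at least $\pi(K\cap S)/\alpha$. Add the items of $K\cap T$ one at a time. By (1) and near-submodularity, item $j$ adds at least $\pi_j/\alpha$. ∎

A truthful bid $T$, made while holding $S$, satisfies (1), since otherwise deleting an item would improve it. By induction, the provisional sets of truthful bidders in the SMRA are $\alpha$-safe.

Taking $S=\emptyset$ shows that every claim in the floating-price auction is $\alpha$-safe. Since $K_i\subseteq D_i$, that auction is $\alpha$-individually rational.

### 3.2 A Welfare Guarantee

If losing an item can be very costly, near-submodularity forces that item to be valuable even in a fragment. The next lemma measures both effects with the same weights.

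**Lemma 2.** *Let $v$ be $\alpha$-near-submodular. Fix an ordering of a set $D$, let $D_{<j}$ be the set of items preceding $j$, and put*
$$w_j=\max\{v(j\mid B): D_{<j}\subseteq B\subseteq\Omega\setminus\{j\}\}.$$
*Then every $K\subseteq D$ satisfies*
$$v(K)\ge v(D)-w(D\setminus K)\qquad\text{and}\qquad v(K)\ge \frac{w(K)}{\alpha}.\tag{2}$$

*Proof.* Adding the items of $D\setminus K$ to $K$ in order gives
$$v(D)-v(K)=\sum_{j\in D\setminus K}v(j\mid K\cup D_{<j})\le w(D\setminus K).$$
Building $K$ in order gives $v(K)=\sum_{j\in K}v(j\mid K\cap D_{<j})$. Every set $B$ in the definition of $w_j$ contains $K\cap D_{<j}$. So the term for $j$ is at least $w_j/\alpha$. ∎

We use the first bound when a bidder comes early in the lottery, and the second when she comes late. With the right dividing point, the weights cancel.

**Lemma 3.** *If the valuations are $\alpha$-near-submodular and the claims have load at most $c$, where $c\ge1$, then every bidder satisfies*
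$$\mathbb E[v_i(K_i)]\ge\frac{\mathbb E[v_i(D_i)]}{c\,(1+\sqrt\alpha)}.$$

*Proof.* Generate the order by sorting independent uniform numbers $u_1,\dots,u_n\in[0,1]$ increasingly. Condition on $D_i=D$, and take weights $w$ for $v_i$ and $D$ from Lemma 2.

Condition further on $u_i=y/c$, where $0\le y\le1$. By independence and a union bound, bidder $i$ loses a given item $j\in D$ with probability at most
$$\sum_{h\ne i}\Pr[j\in D_h]\cdot\Pr[u_h<y/c]\le y.$$
By (2), her conditional expected value is at least $v_i(D)-y\,w(D)$. It is also at least $(1-y)\,w(D)/\alpha$.

Put $\theta=1/(1+\sqrt\alpha)$, so that $(1-\theta)^2=\alpha\theta^2$. Integrate over $u_i$, discarding the nonnegative contribution of $u_i>1/c$:
$$
\begin{aligned}
c\cdot\mathbb E[v_i(K_i)\mid D_i=D]
&\ge\int_0^\theta\big(v_i(D)-y\,w(D)\big)\,dy+\int_\theta^1\frac{(1-y)\,w(D)}{\alpha}\,dy\\
&=\theta\,v_i(D)+\frac{w(D)}2\left(\frac{(1-\theta)^2}{\alpha}-\theta^2\right)\\
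&=\theta\,v_i(D).
\end{aligned}
$$
Averaging over $D$ proves the lemma. ∎

It remains to show that the claims have small load and large value. The price rule is classical tâtonnement, and the next proof is the standard gradient-descent calculation (see, for example, [15]).

**Lemma 4.** *Under truthful bidding, the claims in the floating-price auction have load at most $1+\gamma$, and*
$$\sum_i\mathbb E[v_i(D_i)]\ge\mathrm{OPT}-\tfrac12\epsilon mn^2.$$

*Proof.* The price rule and the stopping rule give
$$\epsilon\sum_{t<N}(d_j^t-1)\le p_j^N\le\gamma\epsilon N.$$
So the load $\frac1N\sum_{t<N}d_j^t$ is at most $1+\gamma$.

Truthfulness gives $v_i(D_i^t)-p^t(D_i^t)\ge v_i(S_i^*)-p^t(S_i^*)$. The sets $S_i^*$ are disjoint and prices are nonnegative, so
$$\sum_iv_i(D_i^t)\ge\mathrm{OPT}+\sum_jp_j^t(d_j^t-1).\tag{3}$$
The price rule also gives
$$(p_j^{t+1})^2\le(p_j^t)^2+2\epsilon\,p_j^t(d_j^t-1)+\epsilon^2n^2.$$
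Summing over $t<N$ and using $p_j^0=0$, we obtain $\frac1N\sum_{t<N}p_j^t(d_j^t-1)\ge-\frac12\epsilon n^2$. Now average (3) over the rounds. ∎

*Proof of Theorem 1.* Part (i) follows from Lemmas 3 and 4.

The first assertion of (ii) was proved in Section 3.1. A truthful bid costs at most its value, so bidder $i$ pays at most $v_i(D_i)$. Lemma 3 gives $\mathbb E[v_i(D_i)]\le\rho\,\mathbb E[v_i(K_i)]$, which proves the second assertion.

In (iii), every accepted award costs at most $2\rho$ times its value. A declined award has value less than $1/(2\rho)$ times its price, and hence at most $v_i(D_i)/(2\rho)$. So bidder $i$ retains expected value at least $\left(\frac1\rho-\frac1{2\rho}\right)\mathbb E[v_i(D_i)]$. Sum over the bidders and apply Lemma 4. ∎

**Remark.** Theorem 1 also holds when each valuation is a pointwise maximum of $\alpha$-near-submodular valuations. For $\alpha=1$ this includes all XOS valuations. Given $D$, take the weights of a function that attains the maximum at $D$. Then (2) holds for the maximum too, and this is all that Lemma 3 needs. For a truthful bid $D$ at prices $\pi$, the first inequality of (2) gives $\pi_j\le v(D)-v(D\setminus\{j\})\le w_j$. The second then shows that $D$ is $\alpha$-safe.

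### 3.3 Tightness of the Welfare Guarantee

We adapt Nisan's random-partition reduction for set packing [13]. The added step is to smooth the valuations so that they become near-submodular.

We use the following theorem of Bar-Yossef et al. [1]. Suppose that $n$ players hold sets $X_1,\dots,X_n\subseteq[M]$. The sets are promised either to be pairwise disjoint, or to share one element and be otherwise disjoint. Distinguishing the two cases with bounded error takes $\Omega(M/n^2)$ bits of randomized communication on a shared blackboard.

*Proof of Theorem 2.* Put $\beta=\alpha-1>3$ and $g=2/\sqrt{3\beta}<\frac23$. Since $\rho<\sqrt{\beta/3}$, we can fix $n$ so large that
$$n/\rho\ge\Lambda+1,\qquad\text{where }\Lambda=2+n\sqrt{3/\beta}.$$
Let $m$ be large and put $d=gm/n$.

*The partitions.* For each $s\in[M]$, form a partition $(A_1^s,\dots,A_n^s)$ of $\Omega$ by placing every item independently and uniformly. For a set $I$ of $r\ge1$ bidders and distinct indices $(s_i)_{i\in I}$, define the overlap
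$$Y=\sum_{i\in I}|A_i^{s_i}|-\Big|\bigcup_{i\in I}A_i^{s_i}\Big|.$$
This is a sum of $m$ independent variables in $[0,n]$, one for each item. By the Bonferroni inequalities and $r\le n$, each has mean
$$\frac rn-1+\Big(1-\frac1n\Big)^r\ \ge\ \binom r2\frac1{n^2}-\binom r3\frac1{n^3}\ \ge\ \frac{r(r-1)}{3n^2}.$$
By Hoeffding's inequality, each event $Y<\mathbb E[Y]-d$ and each event $|A_i^s|<d$ has probability $e^{-\Omega(m)}$. There are at most $(M+1)^n+nM$ such events. Thus, for some $M=2^{\Omega(m)}$, we can fix partitions in which every part has size at least $d$ and every overlap satisfies
$$\frac Yd\ge\frac{r(r-1)}{3gn}-1.\tag{4}$$

*The valuations.* Given $X_i$, define
$$v_i(S)=\frac{|S|}{\beta d}+f_i(S),\qquad f_i(S)=\max\Big(\{0\}\cup\Big\{1-\frac{|A_i^s\setminus S|}{d}:s\in X_i\Big\}\Big).$$
Then $v_i(\emptyset)=0$. Every marginal value of $f_i$ lies in $[0,\frac1d]$, so every marginal value of $v_i$ lies in $[\frac1{\beta d},\frac{\alpha}{\beta d}]$. Hence $v_i$ is monotone and $\alpha$-near-submodular.

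*The gap.* If all the $X_i$ contain $s$, then partition $s$ has welfare at least $n$.

Suppose instead that the $X_i$ are pairwise disjoint, and take any allocation $(S_1,\dots,S_n)$. Let $I$ be the set of the $r$ bidders with $f_i(S_i)>0$, and let $s_i$ attain the maximum for $i\in I$. These indices are distinct. Each item is allocated at most once, so $\sum_{i\in I}|A_i^{s_i}\setminus S_i|\ge Y$. For $r\ge1$, inequality (4) gives
$$\sum_if_i(S_i)\le r+1-\frac{r(r-1)}{3gn}\le 2+(r-1)-\frac{(r-1)^2}{3gn}\le2+\frac{3gn}4.$$
The final bound also holds for $r=0$. The welfare is therefore at most $2+\frac{3gn}{4}+\frac{n}{\beta g}=\Lambda$.

*The reduction.* Welfare never exceeds $2n$ on these instances. In the intersecting case, a protocol with ratio $\rho$ has expected welfare at least $\Lambda+1$. It therefore exceeds $\Lambda$ with probability at least $1/(2n)$. In the disjoint case it never does.

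Each bidder can announce her value for her allocated set in $O(\log m)$ bits. So $O(n)$ repetitions solve the disjointness problem with bounded error. As $n$ is constant, the protocol needs $2^{\Omega(m)}$ bits. ∎

Values are bounded by a constant on these instances. With $\gamma$ fixed and $\epsilon$ inverse polynomial, the floating-price auction uses only polynomially many bits on them.

## 4 Bicriteria Guarantees with Ascending Prices

Lemma 3 applies however the claims are produced. When prices cannot fall, we control the load through multiplicative increments, as in packing algorithms [7]. Near-submodularity confines the relevant prices of each item to a range whose endpoints differ by a factor polynomial in $\alpha$. The resulting loss is logarithmic in $\alpha$ and independent of $m$ and $n$.

### 4.1 The SMRA with Supplementary Rounds

**The extended SMRA.** Run the SMRA until all bids are empty. Let $S_1,\dots,S_n$ be the provisional sets and let $p$ be the prices. Set
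$$q_j^0=(p_j+\epsilon)/\alpha\ \text{ in setting (a)},\qquad q_j^0=p_j+\epsilon\ \text{ in setting (b)}.$$

In each supplementary round $t=0,\dots,n-1$, bidder $i$ bids for a set $T_i^t\subseteq\Omega\setminus S_i$ at prices $q^t$. The sets $S_i$ stay fixed, so a truthful bid maximizes $v_i(T\mid S_i)-q^t(T)$. If $d_j^t$ bids contain $j$, set $q_j^{t+1}=q_j^t(1+d_j^t/n)$.

The claim of bidder $i$ is $S_i\cup T_i^{\tau_i}$, where $\tau_i$ is a uniformly random supplementary round. The set $S_i$ is priced by $p$, and $T_i^{\tau_i}$ by $q^{\tau_i}$. Close with the lottery.

*Proof of Theorem 3.* The sets $S_i$ are $\alpha$-safe in setting (a) and $1$-safe in setting (b). By Lemma 1, every claim is $\alpha$-safe. This gives the rationality guarantee.

Let $W=\sum_iv_i(S_i)$. Every item with $p_j>0$ has a holder, so $p(\Omega)=\sum_ip(S_i)$. In both settings, it follows that
$$q^0(\Omega)\le W+\epsilon m.\tag{5}$$

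*The load.* For each bidder $i$ and item $j\notin S_i$, we claim that some $Q\subseteq S_i$ has $v_i(j\mid Q)\le p_j+\epsilon$. Recall that her last SMRA bid was empty. In setting (a), we can therefore take $Q=S_i$. The same choice works in setting (b) if the bid $\{j\}$ was secure. Otherwise some subset of $S_i\cup\{j\}$ costs more than its value. As $S_i$ is $1$-safe, this subset has the form $Q\cup\{j\}$ with $v_i(Q)\ge p(Q)$. Subtracting proves the claim.

If $j\in T_i^t$, then (1) and near-submodularity give
$$q_j^t\le\alpha(p_j+\epsilon)\le\alpha^2q_j^0.$$
A price moves only when the item receives a bid, and then it at most doubles. Hence $q_j^n\le2\alpha^2q_j^0$. Since $1+x\ge2^x$ on $[0,1]$,
$$\frac1n\sum_{t<n}d_j^t\le\log_2\frac{q_j^n}{q_j^0}\le1+2\log_2\alpha.$$
The disjoint sets $S_i$ add at most $1$. So the load is at most $2(1+\log_2\alpha)$.

*The value.* Put $F_t=\sum_iv_i(S_i\cup T_i^t)$ and $F=\frac1n\sum_{t<n}F_t=\sum_i\mathbb E[v_i(D_i)]$. A truthful bid is at least as good as the empty bid, so
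$$q^{t+1}(\Omega)-q^t(\Omega)=\frac1n\sum_iq^t(T_i^t)\le\frac{F_t-W}{n}.$$
Summing over $t$ and using (5) gives $q^n(\Omega)\le F+\epsilon m$.

A truthful bid is also at least as good as $S_i^*\setminus S_i$. By monotonicity,
$$v_i(S_i^*)\le v_i(S_i\cup T_i^t)+q^t(S_i^*).$$
Sum over $i$ and average over $t$. As $q^t\le q^n$, we get
$$\mathrm{OPT}\le F+q^n(\Omega)\le2F+\epsilon m.$$
The theorem now follows from Lemma 3. ∎

### 4.2 Staggered Entry

Our last auction follows the one-pass pricing scheme of Dobzinski, Nisan and Schapira [4] for XOS valuations. Their scheme asks each bidder for supporting prices. Here the new prices are found from bids alone.

**The staggered auction.** All prices start at $\epsilon$. Bidders $1,\dots,n$ take one turn each. In her turn, bidder $i$ first bids for any set $D_i^0\subseteq\Omega$. After each bid $D_i^t$, the prices of its items double, and she bids for a subset $D_i^{t+1}\subseteq D_i^t$. Her turn ends with her first empty bid. All later $D_i^t$ are defined to be empty.

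Let $a_i=(a_{ij})_{j\in\Omega}$ be the prices after her turn. Put $a_{0j}=\epsilon$ and $P=a_n$. For each bidder, draw $\tau_i$ independently with $\Pr[\tau_i=t]=2^{-t-1}$ for $t\ge0$. Her claim, at the prices of bid $\tau_i$, is
$$D_i=\{j\in D_i^{\tau_i}:\ a_{ij}\ge P_j/(4\alpha)\}.$$
Thus her bid on an item expires if its price rises by more than a factor $4\alpha$ after her turn. Close with the lottery.

*Proof of Theorem 4.* Every bid is $\alpha$-safe by Lemma 1, and every award is a subset of a bid. This gives the rationality guarantee.

*A single turn.* Fix $i$ and $t$, and let $G=D_i^t\setminus D_i^{t+1}$. An item $j\in G$ costs $a_{ij}/2$ at bid $t$ and $a_{ij}$ at bid $t+1$. The set $D_i^{t+1}$ was allowed at bid $t$. For each $X\subseteq G$, the set $D_i^{t+1}\cup X$ was allowed at bid $t+1$. Truthfulness therefore gives
$$v_i(G\mid D_i^{t+1})\ge\tfrac12a_i(G),\qquad v_i(X\mid D_i^{t+1})\le a_i(X)\ \text{ for all }X\subseteq G.\tag{6}$$
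Summing along the chain of bids, we obtain
$$\tfrac12a_i(D_i^t)\le v_i(D_i^t)\le a_i(D_i^t).\tag{7}$$

Order any one of her bids so that items dropped later come first. An item $j\in D_i^s\setminus D_i^{s+1}$ is then preceded by all of $D_i^{s+1}$. By near-submodularity and (6), its weight in Lemma 2 satisfies
$$w_j\le\alpha\,v_i(j\mid D_i^{s+1})\le\alpha\,a_{ij}.\tag{8}$$
This item has $a_{ij}=2^{s+1}a_{i-1,j}$, and it lies in $D_i^{\tau_i}$ exactly when $\tau_i\le s$. Writing $\Delta_{ij}=a_{ij}-a_{i-1,j}$, we get
$$\Pr[j\in D_i^{\tau_i}]=1-\frac{a_{i-1,j}}{a_{ij}}=\frac{\Delta_{ij}}{a_{ij}}.\tag{9}$$
Equation (9) also holds for $j\notin D_i^0$, where both sides vanish.

*The load.* Fix $j$, and let $h$ be the first bidder with $a_{hj}\ge P_j/(4\alpha)$. Earlier bidders never claim $j$, and bidder $h$ contributes at most $1$ to the load. By (9), each $i>h$ contributes at most $\ln(a_{ij}/a_{i-1,j})$. These terms telescope, so the load is at most $1+\ln4\alpha$.

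*The value.* Apply the first inequality of (2) to $D_i\subseteq D_i^{\tau_i}$. Using (7), (8) and (9),
$$\mathbb E[v_i(D_i)]\ge\frac12\sum_j\Delta_{ij}-\alpha\sum_{j:\ a_{ij}<P_j/(4\alpha)}\Delta_{ij}.$$
For a fixed item $j$, the increments $\Delta_{ij}$ sum to $P_j-\epsilon$. Those with $a_{ij}<P_j/(4\alpha)$ sum to at most $P_j/(4\alpha)$. Hence
$$\sum_i\mathbb E[v_i(D_i)]\ge\tfrac14P(\Omega)-\tfrac12\epsilon m.\tag{10}$$

Finally, the opening bid $D_i^0$ is unrestricted. Comparing it with $S_i^*$ and using (7) gives
$$v_i(S_i^*)\le v_i(D_i^0)-a_{i-1}(D_i^0)+a_{i-1}(S_i^*)\le\sum_j\Delta_{ij}+P(S_i^*).$$
Summing over the bidders yields $\mathrm{OPT}\le2P(\Omega)-\epsilon m$. Together with (10), this shows that
$$\sum_i\mathbb E[v_i(D_i)]\ge\tfrac18(\mathrm{OPT}-3\epsilon m).$$
Lemma 3 completes the proof. ∎

We do not know whether the logarithmic factor is necessary when prices never fall. We also leave open whether ratio $o(\alpha)$ can be achieved with simultaneous rounds, ascending prices and truthful bidding all at once.
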